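# Monotonicity versus Stability in Adaptive LQ Control with Integral Action: A Sharp Lower Bound for Two Inputs and Its Collapse for Three

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptive linear quadratic (LQ) regulator of Glushchenko and Lastochkin moves every feedback gain monotonically towards its optimal value. Policy iteration, started from a stabilizing gain, uses only stabilizing gains. This paper determines how far the two guarantees can be combined for controllable continuous-time plants with integral action, $m\ge2$ inputs and augmented order $n$. A path of stabilizing gains is divided into stages, on each of which every entry of the gain is monotone. For every two-input plant, the worst case over LQ weights and stabilizing initial gains is exactly $\min\{n,2\nu+1\}$ stages, where $\nu$ is the smallest controllability index. Generically this number equals $n$. The cause is a forced rotation of the integral gain. For $m\ge3$ the dependence on the order disappears: three stages always suffice, and two suffice for $m\ge6$. The last bound is exact whenever $\nu\ge5$. The upper bounds place no limit on the size of the intermediate gains.

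## 1 Introduction

An adaptive LQ regulator applies its gains to the plant while it is still adjusting them. The route to the optimal gain therefore matters, and the known designs offer two kinds of guarantee about it.

**Monotone adaptation.** Dynamic regressor extension and mixing [2] gives a scalar regression for each unknown parameter. Glushchenko and Lastochkin [1] derive such a regression for the LQ gain of a plant with integral action. Under finite excitation, and with a truncation residual neglected, no entry of their parameter error grows in absolute value [1, Theorem 1(b)]. The estimate then moves along a straight line. The intermediate gains are not claimed to be stabilizing.

**Stability-preserving adaptation.** Kleinman's iteration [3], its model-free version [4] and policy gradient flows for LQ integral control [5] start from a stabilizing gain and remain among such gains. They can be interrupted at any moment, but they do not promise monotone entries.

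It is natural to try to improve [1] so that it has both properties whenever the initial gain is stabilizing. The known geometry of the set of stabilizing gains does not decide whether this is possible. The set is contractible [6], by the change of variables of [7], which says nothing about monotonicity. The bounded phase lemma [8] restricts straight segments only. Integral action is known to impose a determinant sign condition on the integral gain [9], and all stabilizing gains satisfy it.

The contributions of this study are as follows.

- **C1** For every controllable two-input plant with integral action, the worst-case number of monotone stages is found exactly. No choice of weights makes one stage sufficient for all stabilizing initial gains.
- **C2** For three or more inputs, any two stabilizing gains are joined by three stages, whatever the order. For six or more inputs they are joined by two.
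- **C3** For three or more inputs and $\nu\ge5$, one stage is insufficient under any weights.

To the best of our knowledge, no bounds of this kind have been published for multi-input plants. The proofs use classical ideas. The angle behind C1 is a half-line version of the Cauchy index, which Brockett [10] used to separate components of spaces of systems. C2 relies on the high-gain reduction of [11] and on the generic absence of zeros in non-square systems [12].

Section 2 states the problem, Section 3 contains the results and Section 4 gives an example. The proofs are in the Appendix.

**Notation.** $A_K=A+BK$, and $e_j$ is the $j$th coordinate vector. A *Lyapunov matrix* of $K$ is a matrix $P=P^{\rm T}>0$ with $A_K^{\rm T}P+PA_K<0$. A segment whose ends share a Lyapunov matrix consists of stabilizing gains. Finsler's lemma is used in this form: if a symmetric matrix $S$ is negative definite on $\ker C$, then $S-cC^{\rm T}C<0$ for all large $c$.

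**Definition 1.** A *monotone stage* is a continuous path of matrices along which each entry is either nondecreasing or nonincreasing.

## 2 Problem statement

As in [1], the plant $\dot x_p=A_px_p+B_pu$, $z=C_p^{\rm T}x_p$, with $u,z\in\mathbb R^m$, is augmented by the integrator $\dot e_I=\vartheta(z-r)$, $\vartheta\ne0$. The state $x=(x_p,e_I)\in\mathbb R^n$ has the matrices

$$A=\begin{bmatrix}A_p&0\\ \vartheta C_p^{\rm T}&0\end{bmatrix},\qquad B=\begin{bmatrix}B_p\\0\end{bmatrix}.\tag{1}$$

**Assumption 1.** The pair $(A,B)$ is controllable and $m\ge2$.

Let $\nu_1\ge\dots\ge\nu_m=\nu$ be the controllability indices. Thus $\nu$ is the largest $j$ for which $[B,AB,\dots,A^{j-1}B]$ has full column rank.

The control is $u=Kx+K_rr$, where $K=[K_P\ \ K_I]$ and $K_I\in\mathbb R^{m\times m}$ is the integral gain. The term $K_r$ does not affect stability and is omitted. Let $\mathcal S$ be the set of $K$ for which $A_K$ is Hurwitz. Weights $Q>0$, $R>0$ define the LQ gain $K^*=-R^{-1}B^{\rm T}P\in\mathcal S$, where $P>0$ solves

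$$A^{\rm T}P+PA-PBR^{-1}B^{\rm T}P+Q=0.\tag{2}$$

For $K_0,K_1\in\mathcal S$, let $d(K_0,K_1)$ be the least number of monotone stages that form a path from $K_0$ to $K_1$ inside $\mathcal S$.

*Goal.* For a given plant, find

$$N=\sup_{Q>0,\ R>0}\ \sup_{K_0\in\mathcal S}d(K_0,K^*).\tag{3}$$

**Remark 1.** A continuous estimate $\hat K(t)\to K^*$ is a path on the compactified time axis. If every $|\hat K_{ij}(t)-K^*_{ij}|$ is nonincreasing, this path is a single stage. Hence lower bounds on $d$ apply to every adaptive law with continuous gains, whatever its speed, and even if the plant is known.

## 3 Main result

Subsection 3.1 finds an angle that every path in $\mathcal S$ must sweep. Subsection 3.2 shows how a growing rank-one term hides oscillations of the gain. Subsection 3.3 combines these facts.

### 3.1 Rotation of the integral gain

By Brunovský's theorem [13], there are a matrix $F$ and invertible matrices $T,G$ such that $A_b=T^{-1}A_FT$, $B_b=T^{-1}BG$ is a set of integrator chains of lengths $\nu_j$. Put

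$$W(s)={\rm blockdiag}\{(1,s,\dots,s^{\nu_j-1})^{\rm T}\},\qquad \Lambda(s)={\rm diag}\{s^{\nu_j}\}.$$

Then $(sI-A_b)W=B_b\Lambda$. Define

$$M_K(s)=\Lambda(s)-G^{-1}(K-F)TW(s).\tag{4}$$

Let $\mathcal M(\nu_1,\dots,\nu_m)$ be the set of real polynomial matrices whose $j$th column is $s^{\nu_j}e_j$ plus terms of lower degree. The map $K\mapsto M_K$ is an affine bijection onto this set, and $\det M_K(s)=\det(sI-A_K)$ [14]. For $K\in\mathcal S$,

$$\Gamma_K(s)=M_K(s)\,{\rm diag}\{(s+1)^{-\nu_j}\},\qquad s\in[0,\infty],\tag{5}$$

is therefore a path of invertible real matrices between $M_K(0)$ and $\Gamma_K(\infty)=I$. It is jointly continuous in $(K,s)$.

**Proposition 1.** *Under Assumption 1, ${\rm rank}\,B=m$ and $\nu\ge2$. There is a fixed invertible matrix $Y$ such that, for all $K$,*

$$K_I=-GM_K(0)Y.\tag{6}$$

*Proof.* See Appendix A.

**Proposition 2.** *Let Assumption 1 hold with $m=2$, and put $N_2=\min\{n,2\nu+1\}$. One of the columns of $K_I$ has a continuous polar angle $\alpha:\mathcal S\to\mathbb R$ such that:*

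*a) the range of $\alpha$ contains an open interval of length $N_2\pi$;*

*b) every value of $\alpha$ is attained at the LQ gain of some weights.*

*Proof.* See Appendix B.

### 3.2 Masking by a rank-one gain

In this subsection $(A,B)$ is any pair with ${\rm rank}\,B=m$. Let $Z=-gh^{\rm T}$ with $h^{\rm T}Bg>0$. Let $\Pi$ be the projection onto $\ker h^{\rm T}$ along $Bg$, and let $\bar A_K$ be the restriction of $\Pi A_K$ to $\ker h^{\rm T}$. A basis adapted to $\ker h^{\rm T}\oplus\mathbb RBg$ shows that

$$\det(sI-A_{K+\tau Z})=\det(sI-A_K)+\tau\,(h^{\rm T}Bg)\det(sI-\bar A_K).\tag{7}$$

Let $\mathcal S_Z$ be the set of $K$ for which $\bar A_K$ is Hurwitz. Equivalently, the coefficient of $\tau$ in (7) is a Hurwitz polynomial.

**Proposition 3.** *The following statements hold.*

*a) Let $P$ be a Lyapunov matrix of $K$, $g\ne0$ and $h=PBg$. Then $K\in\mathcal S_Z$, and $K+\tau Z\in\mathcal S$ for all $\tau\ge0$.*

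*b) Let some rows of the gain follow a given continuous, piecewise smooth path on $[0,1]$. Suppose that for each $t$ they can be completed to a member of $\mathcal S_Z$. Then the remaining rows can be chosen smooth in $t$, with any prescribed such completions at $t=0,1$. In particular, any two points of $\mathcal S_Z$ are joined by a smooth path in $\mathcal S_Z$.*

*c) Let $L(t)$, $t\in[0,1]$, be a continuous, piecewise smooth path in $\mathcal S_Z$ such that $L(0)+\tau Z\in\mathcal S$ for all $\tau\ge0$. Fix finitely many linear functionals $\ell$ with $\ell(Z)\ne0$. For every large $\tau$, there is a path in $\mathcal S$ from $L(0)$ to $L(1)+\tau Z$ along which each $\ell/\ell(Z)$ is nondecreasing. It has the form $L(t)+\rho Z$ with $t$ and $\rho$ nondecreasing.*

*Proof.* See Appendix C.

### 3.3 The number of monotone stages

**Theorem 1.** *Let Assumption 1 hold with $m=2$.*

*a) $N=\min\{n,2\nu+1\}$, and $d(K_0,K_1)\le N$ for all $K_0,K_1\in\mathcal S$. For suitable weights and $K_0\in\mathcal S$, one entry of $K_I$ changes sign at least $N$ times along every path in $\mathcal S$ from $K_0$ to $K^*$.*

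*b) For any weights there is $K_0\in\mathcal S$ such that one entry of $K_I$ changes sign at least $\nu$ times along every such path. Thus $d(K_0,K^*)\ge\nu\ge2$.*

*Proof.* See Appendix D.

For $m=2$, the equality $\nu=\lfloor n/2\rfloor$ is a full-rank condition, and it is met by two decoupled chains of integrators. So $N=n$ for generic two-input plants.

**Theorem 2.** *Let Assumption 1 hold with $m\ge3$.*

*a) $d(K_0,K_1)\le3$ for all $K_0,K_1\in\mathcal S$.*

*b) If $m\ge6$, then $d(K_0,K_1)\le2$ for all $K_0,K_1\in\mathcal S$.*

*c) If $\nu\ge5$, then for any weights there is $K_0\in\mathcal S$ with $d(K_0,K^*)\ge2$.*

*In particular, $N=2$ if $m\ge6$ and $\nu\ge5$.*

*Proof.* See Appendix E.

**Remark 2.** The lower bounds in Theorem 1 come from strict inequalities for $\alpha$ at the two ends. They survive small perturbations of both ends, so they also cover laws that stop close to $K^*$. By Proposition 2(b), the initial gain may itself be taken LQ-optimal for other weights.

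**Remark 3.** The upper bounds can be realized in the noise-free setting of [1]. There the signals $\varphi A$, $\varphi B$ and the scalar $\varphi$ are measurable, and finite excitation makes $\varphi$ positive [1, Section 3.1]. The gain can be held at $K_0$ until then. Afterwards $(A,B)$ is available, and the paths of the Appendix can be followed.

**Remark 4.** The stages in Theorem 2 cannot in general be straight. Indeed, the sum $\phi(K)$ of $\arg(i\omega-\lambda)$ over the eigenvalues $\lambda$ of $A_K$ is a continuous argument of $\det(i\omega I-A_K)$ on $\mathcal S$. On a segment in $\mathcal S$ this determinant is a nonvanishing polynomial of degree at most $m$ in the parameter, so $\phi$ changes by less than $m\pi$. This is the bounded phase argument of [8]. If $K_0$ places all poles at $-\omega^2$, then $\phi(K_0)-\phi(K^*)\to n\pi/2$ as $\omega\downarrow0$. For small $\omega$, at least $n/(2m)$ segments are therefore needed.

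## 4 Numerical example

Take $\dot x_p=-x_p+u$, $z=x_p\in\mathbb R^2$, with $\vartheta=1$, $Q=I$, $R=I$. In each channel, (2) is solved by $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$, so $K_P^*=K_I^*=-I$. Here $M_K(s)=s^2I+(I-K_P)s-K_I$. Consider the initial gain

$$K_P=\begin{bmatrix}-7&-8\\17&5\end{bmatrix},\quad K_I=\begin{bmatrix}101&16\\-19&-3\end{bmatrix},\quad M_{K_0}=\begin{bmatrix}s^2+8s-101&8(s-2)\\19-17s&(s-1)(s-3)\end{bmatrix}.$$

Both $K_0$ and $K^*$ give the characteristic polynomial $(s+1)^4$. At the midpoint of the straight line between them $\det M_K(0)=-24$, so the loop has a positive real pole.

No other monotone route preserves stability either. As $s$ decreases from $\infty$ to $0$, the angle of the second column of $M_{K_0}(s)$ goes from $\pi/2$ to $-\pi-\arctan(3/16)$. For $K^*$ it stays at $\pi/2$. Every path in $\mathcal S$ from $K_0$ to $K^*$ thus contains a gain for which this angle ends at $-\pi/2$. The entry $(K_I)_{22}$ starts at $-3$ and ends at $-1$, but it must become positive on the way.

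## 5 Conclusion

For controllable two-input plants with integral action, elementwise monotone adaptation cannot preserve stability from all stabilizing initial gains. The exact worst-case cost is $\min\{n,2\nu+1\}$ monotone stages. With three or more inputs it is at most three.

The following questions are not settled here: 1) whether two stages always suffice for $m=3,4,5$; 2) how many stages are needed when the gains are bounded or a stability margin is prescribed; 3) the single-input case, in which the integral gain is a scalar and cannot rotate.

## Appendix A. Proof of Proposition 1

Controllability gives ${\rm rank}[A,B]=n$. The last $m$ columns of $A$ vanish, so the square matrix $\left[\begin{smallmatrix}A_p&B_p\\ \vartheta C_p^{\rm T}&0\end{smallmatrix}\right]$ is invertible. In particular, ${\rm rank}\,B=m$. This matrix maps $(B_pg,g')$ to $ABg+Bg'$. Hence $[B,AB]$ has full column rank and $\nu\ge2$.

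Let $E=[0\ \ I_m]^{\rm T}$, so that $AE=0$ and $K_I=KE$. Then $A_bT^{-1}E=B_bG^{-1}FE$. The ranges of $A_b$ and $B_b$ meet only at zero, so both sides vanish. Thus $FE=0$. Since the columns of $W(0)$ form a basis of $\ker A_b$, also $T^{-1}E=W(0)Y$ with $Y$ invertible. Now (4) gives $M_K(0)Y=-G^{-1}KE$. ∎

## Appendix B. Proof of Proposition 2

**(a)** For $\eta\in\mathbb R^2\setminus\{0\}$, fix a polar angle of $\eta$. Continue it along the nonzero vector $\Gamma_K(s)\eta$ from $s=\infty$ to $s=0$. The result $\beta_\eta(K)$ is a polar angle of $M_K(0)\eta$ and is continuous on $\mathcal S$. Since $\mathcal S$ is connected [6], its range is an interval.

First take $\eta=e_2$, with initial angle $\pi/2$. For $\varepsilon\ne0$ put

$$b(s)=\varepsilon\prod_{j=1}^{\nu-1}(s-2j-1),\qquad f(s)=\prod_{j=1}^{\nu}(s-2j).$$

These polynomials are coprime, so $af-bc=(s+1)^n$ has a solution with $\deg c<\nu$. As $\deg(bc)<n$, the polynomial $a$ is monic of degree $n-\nu=\nu_1$. Hence $\left[\begin{smallmatrix}a&b\\c&f\end{smallmatrix}\right]=M_K$ for some $K\in\mathcal S$.

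The zeros of $b$ and $f$ are positive, simple and interlacing. As $s$ decreases, $(b,f)^{\rm T}$ therefore crosses the coordinate axes $2\nu-1$ times, always in the same sense of rotation. This sense is set by the sign of $\varepsilon$. As $\varepsilon\to0$, the direction at $s=0$ approaches the next half-axis. So the range of $\beta_{e_2}$ contains

$$(\pi/2-\nu\pi,\ \pi/2+\nu\pi).\tag{B1}$$

*Case $\nu_1=\nu$.* Conjugation by a constant rotation preserves $\mathcal M(\nu,\nu)$ and the determinant. Hence, for every $\eta$, the range of $\beta_\eta$ contains an open interval of length $2\nu\pi=N_2\pi$. Let $\eta$ be either column of $Y$.

*Case $\nu_1>\nu$.* Let $\eta$ be a column of $Y$ with $\eta_1\ne0$. Changing its sign only shifts angles by $\pi$, so assume that its initial angle lies in $(-\pi/2,\pi/2)$. For all $s\in[0,\infty]$,

$$\det[\Gamma_K\eta,\ \Gamma_Ke_2]=\eta_1\det\Gamma_K>0.$$

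Thus $\beta_{e_2}-\beta_\eta\in(0,\pi)$. Add $t$ times the second column of $M_K$ to the first. Since $\nu<\nu_1$, the result lies in $\mathcal M(\nu_1,\nu)$. The determinant and $\beta_{e_2}$ are unchanged, while $M_K(0)\eta$ gains the term $t\eta_1M_K(0)e_2$. So $\beta_{e_2}-\beta_\eta$ tends to $0$ as $t\to+\infty$ and to $\pi$ as $t\to-\infty$. By (B1), the range of $\beta_\eta$ contains an open interval of length $(2\nu+1)\pi=N_2\pi$.

In both cases, (6) shows that the corresponding column of $K_I$ is $-GM_K(0)\eta$. The map $-G$ acts on angles by a homeomorphism $\chi$ of $\mathbb R$ with $\chi(\beta+\pi)=\chi(\beta)\pm\pi$. So $\alpha=\chi\circ\beta_\eta$ satisfies (a).

**(b)** Write the chosen column as $Kv$, where $Av=0$. Let $P$ be a Lyapunov matrix of $K\in\mathcal S$. Put $y=B^{\rm T}Pv$ and $w=-Kv$. Then $y^{\rm T}w=-v^{\rm T}PA_Kv>0$. Therefore

$$R^{-1}=\frac{ww^{\rm T}}{y^{\rm T}w}+I-\frac{yy^{\rm T}}{y^{\rm T}y}$$

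is positive definite and $R^{-1}y=w$. The matrix $A^{\rm T}P+PA$ is negative definite on $\ker B^{\rm T}P$. By Finsler's lemma, for large $\tau$,

$$Q=\tau^2PBR^{-1}B^{\rm T}P-\tau(A^{\rm T}P+PA)>0.$$

For these weights $\tau P$ solves (2). So $K^*=-\tau R^{-1}B^{\rm T}P$, and $P$ is also a Lyapunov matrix of $K^*$. The segment from $K$ to $K^*$ lies in $\mathcal S$. Since $K^*v=\tau Kv$, the angle $\alpha$ is constant on it. ∎

## Appendix C. Proof of Proposition 3

**(a)** Here $h^{\rm T}Bg=(Bg)^{\rm T}P(Bg)>0$. Adding $\tau Z$ to $K$ adds $-2\tau hh^{\rm T}$ to $A_K^{\rm T}P+PA_K$, so the ray lies in $\mathcal S$. For nonzero $x\in\ker h^{\rm T}$ one has $x^{\rm T}PBg=0$. Hence $x^{\rm T}P\bar A_Kx=x^{\rm T}PA_Kx<0$, and $\bar A_K$ is Hurwitz.

**(b)** Write $\bar A_K=\bar A(t)+\bar BX$, where $X$ is the restriction of the free rows to $\ker h^{\rm T}$. As in [7], $X$ is stabilizing if and only if $X=VS^{-1}$ with

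$$S=S^{\rm T}>0,\qquad \bar A(t)S+\bar BV+(\bar A(t)S+\bar BV)^{\rm T}<0.$$

For each $t$, the solutions $(S,V)$ form a nonempty convex set. Each solution remains valid for nearby $t$. A partition of unity gives a smooth solution on $[0,1]$ with prescribed end values. The values of the free rows on $Bg$ do not affect $\bar A_K$ and are interpolated linearly.

**(c)** There is $\bar\tau\ge0$ such that $L(t)+\rho Z\in\mathcal S$ for all $t$ and all $\rho\ge\bar\tau$. To see this, take any sequences $t_j\to t$ and $\rho_j\to\infty$, and divide (7) by $\rho_j$. Then $n-1$ roots tend to the eigenvalues of $\bar A_{L(t)}$. The sum of all roots tends to $-\infty$, so the last root is eventually stable too. Compactness of $[0,1]$ gives $\bar\tau$.

Follow the ray from $L(0)$ to $L(0)+\bar\tau Z$, and then the path $L(t)+(\bar\tau+ct)Z$. If $c\ge\sup_t|\ell(\dot L(t))/\ell(Z)|$ for each $\ell$, then each $\ell/\ell(Z)$ is nondecreasing. The path ends at $L(1)+(\bar\tau+c)Z$, and $c$ may be any large number. ∎

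## Appendix D. Proof of Theorem 1

*Lower bounds.* Suppose that $2k-1$ consecutive multiples of $\pi/2$ lie strictly between $\alpha(K_0)$ and $\alpha(K^*)$. Then $k$ of them are zeros of $\sin\alpha$, or $k$ are zeros of $\cos\alpha$. Along any path in $\mathcal S$ from $K_0$ to $K^*$, the corresponding entry of $K_I$ takes nonzero values of alternating sign at $k+1$ successive instants. Its $k$ increments alternate in sign, so the path has at least $k$ stages.

An open interval of length at least $k\pi$ contains $2k-1$ consecutive multiples of $\pi/2$. For (a), use Proposition 2 to place $\alpha(K_0)$ and $\alpha(K^*)$ near opposite ends of the interval of length $N_2\pi$. This gives $k=N_2$. For (b), one end of that interval is at distance at least $N_2\pi/2\ge\nu\pi$ from the given $\alpha(K^*)$. Placing $\alpha(K_0)$ near this end gives $k=\nu$.

*Upper bound, step 1: lowering the indices.* Consider a Brunovský pair with positive indices and a gain with Lyapunov matrix $P$. Put

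$$C=(B_b^{\rm T}PB_b)^{-1}B_b^{\rm T}P,\qquad K_c=-C(A_b+cI).$$

The symmetric part of $P(A_b+B_bK_c)$ equals that of $P(A_b-B_bCA_b)$ minus $cC^{\rm T}(B_b^{\rm T}PB_b)C$. The first term is negative definite on $\ker C$. By Finsler's lemma, $P$ is a Lyapunov matrix of $K_c$ for large $c$. So $K_c$ is reached by one stabilizing segment.

Since $CB_b=I$, the polynomial matrix of $K_c$ is

$$\Lambda-K_cW=C(sI-A_b)W+C(A_b+cI)W=(s+c)\,CW,$$

and $CW\in\mathcal M(\nu_1-1,\nu_2-1)$ has a Hurwitz determinant.

Apply this step to $K_0$ and $K_1$ with a common $c$, and repeat it on the factors $CW$. After $j\le\nu$ segments from each side, the two matrices are $q(s)M_0$ and $q(s)M_1$. Here $q$ is a common monic Hurwitz polynomial, and $M_0,M_1\in\mathcal M(\nu_1-j,\nu-j)$ have Hurwitz determinants.

If $\nu_1=\nu$, take $j=\nu$. Both matrices equal $q(s)I$, so $d(K_0,K_1)\le2\nu=N_2$.

If $\nu_1>\nu$, take $j=\nu-1$ and put $k=\nu_1-\nu+1$. On $q\cdot\mathcal M(k,1)$, the entries of the original gain are affine functions of the gain of a Brunovský pair with indices $(k,1)$. Let $\mathcal L$ be the set of their nonzero linear parts. It remains to join the two reduced gains by three stabilizing pieces on which each $\ell\in\mathcal L$ is monotone. The total is then $2(\nu-1)+3=N_2$.

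*Step 2: indices $(k,1)$.* In this step $A,B,K_0,K_1$ refer to the reduced pair. Let $K_\diamond$ correspond to ${\rm diag}\{(s+1)^k,s+1\}$, so that $A_{K_\diamond}Be_2=-Be_2$. Let $P_i$ be a Lyapunov matrix of $K_i$. For $\lambda\in[0,1]$ define

$$h_\lambda=((1-\lambda)P_0+\lambda P_1)Bg,\qquad Z_\lambda=-gh_\lambda^{\rm T},\qquad f_\lambda(s)=(s+1)h_\lambda^{\rm T}(sI-A_{K_\diamond})^{-1}Bg.$$

For $g=e_2$, the function $f_\lambda$ is the positive constant $h_\lambda^{\rm T}Bg$. The matrix $(s+1)(sI-A_{K_\diamond})^{-1}$ is bounded on ${\rm Re}\,s\ge0$. So ${\rm Re}\,f_\lambda>0$ there, for all $\lambda$, after any sufficiently small perturbation of $g,P_0,P_1$.

Each $\ell\in\mathcal L$ gives a nonzero bilinear form $\ell(gh^{\rm T})$. Also, $P\mapsto PBg$ maps the symmetric matrices onto the state space. Perturbing first $g$ and then the $P_i$, one obtains $\ell(Z_0)\ne0$ and $\ell(Z_1)\ne0$ for all $\ell\in\mathcal L$. Now

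$$\det(sI-A_{K_\diamond+\tau Z_\lambda})=(s+1)^k\,\bigl(s+1+\tau f_\lambda(s)\bigr).$$

Hence $K_\diamond+\tau Z_\lambda\in\mathcal S$ for all $\tau\ge0$, and $K_\diamond\in\mathcal S_{Z_0}\cap\mathcal S_{Z_1}$. By Proposition 3, one piece joins $K_i$ to $K_\diamond+\tau Z_i$, for $i=0,1$ and a common large $\tau$. The segment $\lambda\mapsto K_\diamond+\tau Z_\lambda$ connects these two pieces. ∎

## Appendix E. Proof of Theorem 2

*Step 1: a consequence of having no zeros.* Call a triple $(A,B,H)$ *zero-free* if no $s\in\mathbb C$ and complex rows $(\xi,\mu)\ne0$ satisfy

$$\xi B=0,\qquad \xi(sI-A)+\mu H=0.\tag{E1}$$

The following standard fact is needed. *If a triple is zero-free and $HB$ has full row rank, then some stabilizing $K$ satisfies $HA_K=-H$.*

To prove it, choose $K'$ with $HA_{K'}=-H$, and let the columns of $V$ span $\ker HB$. The space $U=\ker H$ is $A_{K'}$-invariant and contains the range of $BV$. Suppose that $(A_{K'}|_U,BV)$ is uncontrollable. Then some row $\xi$, nonzero on $U$, has $\xi BV=0$ and $\xi(sI-A_{K'})|_U=0$. Subtracting a combination of the rows of $H$ makes $\xi B=0$ and preserves these properties. Then $\xi(sI-A)$ vanishes on $U$, which gives (E1), a contradiction. So the pair is controllable, and a gain $K=K'+VX$ stabilizes it while keeping $HA_K=-H$.

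*Step 2: two directions.* For (a), let $J_0=J_1=\{1,\dots,m\}$. For (b), let $J_0,J_1$ partition the inputs into two sets of size at least three. Let $P_i$ be a Lyapunov matrix of $K_i$. For nonzero $g_i$ supported on $J_i$, put

$$h_i=P_iBg_i,\qquad Z_i=-g_ih_i^{\rm T},\qquad H=[h_0\ \ h_1]^{\rm T},\qquad \Sigma=HB[g_0\ \ g_1].$$

The diagonal entries $\sigma_0,\sigma_1$ of $\Sigma$ are positive. Choose $g_1$ with $h_0^{\rm T}Bg_1=0$, so that $\det\Sigma>0$. Perturb the $g_i$ so that all their entries in $J_i$ are nonzero, keeping $\det\Sigma>0$.

A generic $H$ makes $(A,B,H)$ zero-free. Indeed, controllability forces $\mu\ne0$ in (E1). The data $(s,[\xi:\mu])$ with $\xi B=0$ form a variety of complex dimension $n-m+2$. Each datum imposes $n$ independent affine conditions on $H$. So the exceptional $H$ lie in an algebraic set of codimension at least $m-2\ge1$.

The linear map $(P_0,P_1)\mapsto H$ is onto. After a small perturbation of the $P_i$, the triple is therefore zero-free, $H$ has no zero entries, and still $\det\Sigma>0$.

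Step 1 gives $K_\diamond\in\mathcal S$ with $HA_{K_\diamond}=-H$. Put $K(\tau_0,\tau_1)=K_\diamond+\tau_0Z_0+\tau_1Z_1$. Its closed-loop matrix agrees with $A_{K_\diamond}$ on $\ker H$, and it induces $-I-\Sigma\,{\rm diag}\{\tau_0,\tau_1\}$ on the quotient. Its characteristic polynomial is thus

$$p(s)\left[(s+1)^2+(\sigma_0\tau_0+\sigma_1\tau_1)(s+1)+\tau_0\tau_1\det\Sigma\right]$$

with a fixed Hurwitz polynomial $p$. For $\tau_0,\tau_1\ge0$, this polynomial is Hurwitz, and so are the coefficients of $\tau_0$ and of $\tau_1$ in it. Hence

$$K(\tau_0,\tau_1)\in\mathcal S\cap\mathcal S_{Z_0}\cap\mathcal S_{Z_1}\qquad\text{for all }\tau_0,\tau_1\ge0.\tag{E2}$$

**(a)** The matrices $Z_0,Z_1$ have no zero entries. By Proposition 3 and (E2), for large $\tau$ one stage joins $K_0$ to $K(\tau,0)$, and one joins $K_1$ to $K(0,\tau)$. By (E2), the segment between these two points lies in $\mathcal S$. This gives three stages.

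**(b)** Now $Z_i$ has nonzero entries exactly in the rows $J_i$. It suffices to join $K_0$ to $K(\tau,\tau)$ by one stage for every large $\tau$, since the same argument applies to $K_1$.

Let $B_i$ consist of the columns of $B$ indexed by $J_i$. Let $X\in\mathbb R^{D}$, $D=n|J_1|$, denote the rows $J_1$ of a gain. Let $\mathcal B$ be the set of $X$ for which $(A+B_1X,B_0,h_0^{\rm T})$ is not zero-free. For such $X$, some $s$ and $(\xi,\mu)\ne0$ satisfy

$$\xi B_0=0,\qquad \xi(sI-A)+\mu h_0^{\rm T}=\xi B_1X.$$

Here $\xi B_1\ne0$, because $(A,B,H)$ is zero-free. The data $(s,[\xi:\mu])$ have complex dimension $n-|J_0|+1$, and each imposes $n$ independent affine conditions on $X$. Since $|J_0|\ge3$, the set $\mathcal B$ lies in a real algebraic set of dimension at most $D-2$.

Every $X\notin\mathcal B$ can be completed to a member of $\mathcal S_{Z_0}$. Indeed, $h_0^{\rm T}B_0\ne0$, so Step 1 gives a stabilizing completion $K$ with $h_0^{\rm T}A_K=-h_0^{\rm T}$. Then $\bar A_K$ is the restriction of $A_K$ to an invariant subspace, and it is Hurwitz.

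Let $X_a$ and $X_b$ be the rows $J_1$ of $K_0$ and of $K(0,\tau_1)$. Fix $\tau_1$ so large that $X_b-X_a$ has the strict sign pattern of these rows of $Z_1$. The lines joining $X_a$ or $X_b$ to other points of $\mathcal B$ fill a set of dimension at most $D-1$. Choose $X_c$ outside this set and close to $(X_a+X_b)/2$. The polygon $X_aX_cX_b$ is then monotone with the signs of $Z_1$. It avoids $\mathcal B$, except possibly at its ends.

At the ends, $K_0$ and $K(0,\tau_1)$ are completions in $\mathcal S_{Z_0}$, by Proposition 3(a) and (E2). Proposition 3(b) completes the polygon to a path $L(t)$ in $\mathcal S_{Z_0}$ between them.

Apply Proposition 3(c) to $L$ and the entries of the rows $J_0$. This gives a path in $\mathcal S$ from $K_0$ to some $K(\tau_0,\tau_1)$. Its rows $J_0$ are monotone with the signs of $Z_0$, and its rows $J_1$ follow the polygon. For $\tau\ge\max\{\tau_0,\tau_1\}$, the segment onwards to $K(\tau,\tau)$ moves every entry in the same direction as before. It lies in $\mathcal S$ by (E2). The whole path is one stage.

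**(c)** Suppose that $K_0\in\mathcal S$ has the same integral gain as $K^*$. A single stage between them keeps $K_I$ constant. By (5) and (6), it gives a homotopy between $\Gamma_{K_0}$ and $\Gamma_{K^*}$ in $GL_m(\mathbb R)$ with fixed ends. So it suffices to find two stabilizing gains with $M_K(0)=M_{K^*}(0)$ whose paths $\Gamma_K$ are not homotopic. One of them then serves as $K_0$.

Since $\det M_{K^*}(0)>0$, there is a polar decomposition $M_{K^*}(0)=e^\Omega S$. Here $S=S^{\rm T}>0$, and $\Omega$ is skew-symmetric with rotation angles in $[0,\pi]$ on mutually orthogonal planes. Obtain $\Omega'$ by subtracting $2\pi$ from one angle. Then $\Omega'$ commutes with $\Omega$, and $e^{\Omega'}=e^\Omega$. For $\Xi\in\{\Omega,\Omega'\}$ put

$$M(s)=(sI+e^{\Xi/5})^4\,(sI+e^{\Xi/5}S)\,{\rm diag}\{(s+1)^{\nu_j-5}\}.$$

This matrix lies in $\mathcal M(\nu_1,\dots,\nu_m)$, and $M(0)=M_{K^*}(0)$.

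Let $\mathcal P$ be the set of real matrices with spectrum in the open right half-plane. Since $2\pi/5<\pi/2$, the matrix $e^{t\Xi/5}$ has positive definite symmetric part for $t\in[0,1]$. It therefore lies in $\mathcal P$. So does $e^{t\Xi/5}S^t$, by the Lyapunov inequality with the matrix $S^t$. In particular, $\det M$ is Hurwitz.

With $t=1/(s+1)$, the path (5) of $M$ is a product of five segments in $\mathcal P$ that start at $I$. The set $\mathcal P$ is star-shaped about $I$, hence simply connected. With fixed ends, the segments can thus be deformed into four copies of $e^{t\Xi/5}$ and one of $e^{t\Xi/5}S^t$. Their product is $e^{t\Xi}S^t$.

If the paths for $\Omega$ and $\Omega'$ were homotopic, the loop $e^{t(\Omega'-\Omega)}$ would be contractible. This loop is one full rotation in a plane. For $m\ge3$ it is the nontrivial element of $\pi_1(GL_m^+(\mathbb R))=\pi_1(SO(m))=\mathbb Z_2$, a contradiction. ∎
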